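# Amplification by Alternating Shuffling without Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-round alternating shuffler places $n$ messages on a square grid and shuffles every row, then every column. Balle, Bell and Gascón [1] proved that it amplifies $\epsilon_0$-local differential privacy to a central guarantee with $\epsilon=O(e^{5\epsilon_0/2}\log(1/\delta)/\sqrt n)$. Their proof combines a posterior estimate with amplification by uniform shuffling, amplification by sampling and advanced composition. We give a one-page proof whose only tools are the Chernoff and Hoeffding inequalities. It yields the stronger bound $\epsilon=O((e^{\epsilon_0}-1)\sqrt{\log(1/\delta)/n})$ for large $n$, with explicit constants, and it extends to corrupt clients.

## 1 Introduction

In the shuffle model of differential privacy (DP), users randomize their own data and a shuffler permutes the resulting messages before an analyzer sees them. Hiding the origin of the messages reduces the privacy loss by a factor of order $\sqrt n$. For uniformly random permutations this *amplification by shuffling* is well understood [3, 4, 5, 6].

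Uniform permutations are expensive to implement securely, which has led to interest in approximate shufflers. Balle, Bell and Gascón [1] introduced the *alternating shuffler*, which only ever permutes $\sqrt n$ messages at a time. Two rounds of it are far from uniform: messages that start in the same row never finish in the same column. Their main privacy result [1, Theorem 3] is that two rounds nevertheless amplify privacy. For an $\epsilon_0$-locally private randomizer with $\epsilon_0=O(1)$, and for large $n$, they obtain $(\epsilon_A,\delta_A)$-DP with

$$
\epsilon_A=O\left(\frac{e^{5\epsilon_0/2}\log(1/\delta)}{\sqrt n}\right),
\qquad
\delta_A=\left(1+\frac{\sqrt n\,e^{2\epsilon_0}}{\sqrt n+e^{2\epsilon_0}}\right)\delta. \tag{1}
$$

In this work we prove that theorem directly, without any earlier amplification or composition result. The proof also lowers the exponent $5/2$ to $1$, which matches the lower bound in [1]. We do not revisit the cryptographic protocols or the summation results of that paper.

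Section 2 fixes the model, and Section 3 explains the idea and its sources. Section 4 states the results, and Appendix A proves them in full.

## 2 Setup

### 2.1 Preliminaries

**Differential privacy.** A mechanism is $(\epsilon,\delta)$-DP if its output laws $P,P'$ on any two datasets differing in one entry satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$. A local randomizer $R$ is $\epsilon_0$-LDP if $R(x)\le e^{\epsilon_0}R(x')$ as measures, for all inputs $x,x'$. Logarithms are natural, and for $\delta\in(0,1)$ we write

$$L=\log(12/\delta).$$

**Tail bounds.** We use two standard inequalities [12].

- *Chernoff.* A sum of $k$ independent Bernoulli variables, each with mean at least $p$, is smaller than $pk/2$ with probability at most $e^{-pk/8}$.
- *Hoeffding.* If the $X_t$ are independent with mean zero, $|X_t|\le c_t$ and $\sum_t c_t^2\le v$, then $\Pr\big[|\sum_t X_t|>\sqrt{2vL}\big]\le 2e^{-L}$.

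### 2.2 Setting & Threat Model

**Functionality.** There are $n=k^2$ users, one in each cell of a $k\times k$ grid. Each applies $R$ to its input, using independent randomness. The two-round alternating shuffler $\mathcal A^2$ draws independent uniform permutations $\sigma_1,\dots,\sigma_k,\rho_1,\dots,\rho_k$ of $[k]$ and moves the messages by

$$
(i,j)\ \longmapsto\ (i,c)\ \longmapsto\ (\rho_c(i),c),\qquad c=\sigma_i(j).
$$

The server receives the resulting array $M$. In the variant $\mathcal A^2_\pi$, the users are first placed on the grid by a public uniform permutation $\pi$.

**Threat model.** As in [1, Section 4], the shuffler is an ideal functionality, and its row and column permutations are secret. Corrupt clients, when present, are chosen before $\pi$ is drawn. They share all they know with the server. They may submit arbitrary messages, without seeing the honest messages or the secret permutations.

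## 3 Overview of Contributions

**The earlier proof.** Call the user whose input changes the *target*. The proof in [1] releases the output one column at a time. Earlier columns leak information about where the target went, so a coupling and Bayes' rule are used to bound the posterior probability that it lies in the next column. The privacy of that column then follows from amplification by uniform shuffling [6] and by sampling [2]. Finally, advanced composition [14] combines the $\sqrt n$ columns.

**Releasing everything at once.** Let $\mu$ be the average of the target's two message distributions. Every other user can be regarded as sampling from $\mu$ with probability $e^{-\epsilon_0}$, in which case it is called a *clone*. We tell the adversary the messages and final positions of all the non-clones.

If the target also sampled from $\mu$, the remaining messages would be i.i.d. and would say nothing more about its position. The likelihood ratio of either real execution against this reference execution is therefore a weighted average of independent bounded variables. One application of Hoeffding's inequality controls it.

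### 3.1 Related Work

The only earlier proof of (1) that we know is the one in [1]. Amplification theorems for differentially oblivious shufflers [10, 16], and for the imperfect shufflers that reduce to them [7], do not imply it. Indeed, $\mathcal A^2$ is not differentially oblivious with useful parameters [1, Section 4.5].

Our ingredients come from the study of uniform shuffling. Balle, Bell, Gascón and Nissim [3] split off a component common to all users, reveal the users who did not sample from it, and apply Hoeffding's inequality to what remains. The particular decomposition we use is that of Feldman, McMillan and Talwar [5], who also introduced the term "clone". Girgis et al. [8] combine clones with a Chernoff bound and a sub-Gaussian likelihood ratio.

Tracking the conditional law of one message's position through its second moment is familiar from parallel mixnets [9, 13]. A similar quantity appears in network shuffling [15].

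Our contribution is the observation that the clone argument does not need a nearly uniform permutation. It is enough that the target's position be well spread once the non-clones have been located. For $\mathcal A^2$, this conditional law can be written down exactly.

## 4 Properties of Alternating Shuffling

### 4.1 Two Rounds Amplify with Exponent One

**Theorem 1.** *Let $R$ be $\epsilon_0$-LDP and let $\delta\in(0,1)$. If $\sqrt n\ge 8e^{\epsilon_0}\log(12/\delta)$, then $R$ followed by $\mathcal A^2$ is $(\epsilon,\delta)$-DP with*

$$
\epsilon=\frac{9\,(e^{\epsilon_0}-1)\sqrt{\log(12/\delta)}}{\sqrt n}.
$$

Informally, the row shuffle hides the target among about $e^{-\epsilon_0}\sqrt n$ clones, and the column shuffle does so again. Its position is thus spread over about $e^{-2\epsilon_0}n$ cells. An average of that many independent bounded terms fluctuates by about $e^{\epsilon_0}/\sqrt n$.

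When the hypothesis on $n$ fails, the local guarantee alone is good enough to give (1). We therefore recover the theorem of [1] with no restriction on the parameters.

**Corollary 2.** *For every $n=k^2$, every $\epsilon_0$-LDP randomizer $R$ and every $\delta\in(0,1)$, $R$ followed by $\mathcal A^2$ is $(\epsilon,\delta)$-DP with*

$$
\epsilon=\frac{9\,\epsilon_0e^{\epsilon_0}\log(12/\delta)}{\sqrt n}. \tag{2}
$$

*In particular, (1) holds with an absolute implied constant.*

**Corrupt clients.** A corrupt client is simply a user who is never a clone. Only the count of clones changes.

**Theorem 3.** *Suppose that at most $\gamma n$ clients are corrupt, where $\gamma<1$, and that $\mathcal A^2_\pi$ is used. Then Theorem 1 and the bound (2) hold for every honest user, with $\sqrt n$ replaced throughout by $(1-\gamma)\sqrt n$.*

This implies [1, Theorem 4], which is (1) with $\epsilon_A$ divided by $1-\gamma$ and $\delta_A$ increased by $2\delta$.

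### 4.2 The Exponent Matches the Known Lower Bound

We recall the example behind [1, Theorem 5]. Let $R$ flip a bit with probability $f=1/(1+e^{\epsilon_0})$. Give input $1$ to the other users in the target's row, and input $0$ to all users in other rows. An all-zero output column has probability at least $1-kf$ if the target holds $0$, and at most $kf$ if it holds $1$.

For fixed $\delta$, this forces $\epsilon\to\infty$ when $e^{\epsilon_0}/\sqrt n\to\infty$. Theorem 1 gives $\epsilon\to0$ when $e^{\epsilon_0}/\sqrt n\to0$, so the threshold lies at $e^{\epsilon_0}\asymp\sqrt n$. In particular, no bound $O(e^{c\epsilon_0}/\sqrt n)$ with $c<1$ holds for all $\epsilon_0$. We do not claim that Theorem 1 is tight well below the threshold.

## 5 Conclusion

Amplification by two rounds of alternating shuffling follows from counting the clones in one row and one column. Two questions from [1] are not settled here.

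**Does extra mixing move the threshold?** A public permutation or a third round destroys the example of Section 4.2. Our count still needs many clones in the target's row, so it gives nothing once $e^{\epsilon_0}$ exceeds $\sqrt n$.

**How small can the constants be made?** We have not optimized them. The proof gives an explicit likelihood ratio for an enlarged view of the adversary, which may be a useful starting point for numerical accounting.

## References

[1] B. Balle, J. Bell and A. Gascón. Amplification by shuffling without shuffling. arXiv:2305.10867, 2023.

[2] B. Balle, G. Barthe and M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS 2018.

[3] B. Balle, J. Bell, A. Gascón and K. Nissim. The privacy blanket of the shuffle model. CRYPTO 2019. arXiv:1903.02837.

[4] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar and A. Thakurta. Amplification by shuffling: from local to central differential privacy via anonymity. SODA 2019. arXiv:1811.12469.

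[5] V. Feldman, A. McMillan and K. Talwar. Hiding among the clones: a simple and nearly optimal analysis of privacy amplification by shuffling. FOCS 2021. arXiv:2012.12803.

[6] V. Feldman, A. McMillan and K. Talwar. Stronger privacy amplification by shuffling for Rényi and approximate differential privacy. SODA 2023. arXiv:2208.04591.

[7] B. Ghazi, R. Kumar, P. Manurangsi, J. Nelson and S. Zhou. Differentially private aggregation via imperfect shuffling. arXiv:2308.14733, 2023.

[8] A. M. Girgis, D. Data, S. Diggavi, A. T. Suresh and P. Kairouz. On the Rényi differential privacy of the shuffle model. CCS 2021. arXiv:2105.05180.

[9] M. T. Goodrich and M. Mitzenmacher. Anonymous card shuffling and its applications to parallel mixnets. ICALP 2012.

[10] S. D. Gordon, J. Katz, M. Liang and J. Xu. Spreading the privacy blanket: differentially oblivious shuffling for differential privacy. ACNS 2022.

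[11] G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*. Cambridge University Press, second edition, 1952.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30, 1963.

[13] P. Ingo, P. Druschel and D. Garg. Provable mixing properties of parallel mixnets revisited. arXiv:2611.22732, 2026.

[14] P. Kairouz, S. Oh and P. Viswanath. The composition theorem for differential privacy. *IEEE Transactions on Information Theory* 63(6), 2017.

[15] S. P. Liew, T. Takahashi, S. Takagi, F. Kato, Y. Cao and M. Yoshikawa. Network shuffling: privacy amplification via random walks. arXiv:2204.03919, 2022.

[16] M. Zhou and E. Shi. The power of the differentially oblivious shuffle in distributed privacy mechanisms. IACR ePrint 2022/177.

## A Proofs from Section 4

### A.1 Proof of Theorem 1

The case $\epsilon_0=0$ is trivial, so assume $\epsilon_0>0$. Fix two neighboring datasets, and label the grid so that the target starts in cell $(1,1)$. Let $P_+$ and $P_-$ be the two laws of its message, and put

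$$
\mu=\frac{P_++P_-}{2},\qquad p=e^{-\epsilon_0},\qquad s=\frac{pk}{2},\qquad \theta=\frac{(1-p)\sqrt{2L}}{s}.
$$

The hypothesis says that $s\ge4L$. Since $L>2$, it follows that $\theta\le1/\sqrt{8L}<1/3$.

**Step 1: a reference execution.** Local privacy gives $R(x)\ge p\mu$ for every $x$. Hence $R(x)=p\mu+(1-p)\nu_x$ for some distribution $\nu_x$. We may therefore let each user other than the target independently become a *clone* with probability $p$ and sample from $\mu$, and otherwise sample from its own $\nu_x$.

In the *reference execution* the target is also a clone and samples from $\mu$. All probabilities and expectations below refer to this execution.

Write $dP_\pm=(1\pm g)\,d\mu$. Then $\int g\,d\mu=0$, and $|g|\le1-p$ because $P_\pm\ge p\mu$. Let $T$ be the target's final cell, so that its message is $M_T$.

Fix an event $E$ determined by the output, and let $a_\pm$ be its probabilities in the two real executions. These differ from the reference execution only in the law of the target's message, so

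$$
a_\pm=\Pr[E]\pm\mathbb E\big[g(M_T)\mathbf 1_E\big]. \tag{3}
$$

**Step 2: the target's position is well spread.** Let $V$ record the identities, messages and final cells of all non-clones. Call the other output cells *free*, and set $q_t=\Pr[T=t\mid V]$. Let $A$ be the number of clones in the target's initial row and $B$ the number in its final column, counting the target in both.

The user in $(i,j)$ finishes in $(r,c)$ exactly when $\sigma_i(j)=c$ and $\rho_c(i)=r$. Thus conditioning on $V$ just prescribes some values of each permutation. The permutations remain independent, and each is uniform subject to its prescribed values.

Given $V$, the target therefore moves to a uniform choice among the $A$ columns not taken by the non-clones of its row. It then moves to a uniform free cell of that column. Consequently

$$
q_T=\frac1{AB}.
$$

The set of clones is independent of the permutations, so unconditionally each of $A$ and $B$ has law $1+\mathrm{Bin}(k-1,p)$. By the Chernoff bound,

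$$
\Pr[q_T>s^{-2}]\le\Pr[A<s]+\Pr[B<s]\le2e^{-s/4}\le2e^{-L}. \tag{4}
$$

**Step 3: averaging over the position.** Given $V$ and all the permutations, the messages in the free cells are i.i.d. with law $\mu$. So, given $V$ alone, they are i.i.d. and independent of $T$. The other entries of $M$ are determined by $V$. Hence

$$
Z:=\mathbb E\big[g(M_T)\mathbf 1\{q_T\le s^{-2}\}\bigm|V,M\big]
=\sum_{t\text{ free},\ q_t\le s^{-2}}q_t\,g(M_t).
$$

Given $V$, the summands are independent, have mean zero, and are bounded in absolute value by $(1-p)q_t$. The weights in the sum satisfy $\sum q_t^2\le s^{-2}\sum q_t\le s^{-2}$. Hoeffding's inequality gives $\Pr[|Z|>\theta]\le2e^{-L}$. Combining this with (4) and $|Z|\le1$,

$$
\big|\mathbb E[g(M_T)\mathbf 1_E]\big|
\le\mathbb E\big[|Z|\mathbf 1_E\big]+2e^{-L}
\le\theta\Pr[E]+4e^{-L}
=\theta\Pr[E]+\frac\delta3.
$$

By (3), this says that $|a_+-a_-|\le\theta(a_++a_-)+2\delta/3$. Rearranging and using $\theta<1/3$,

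$$
a_\pm\le\frac{1+\theta}{1-\theta}\,a_\mp+\frac{2\delta}{3(1-\theta)}\le e^{3\theta}a_\mp+\delta.
$$

Finally, $3\theta=3\sqrt8\,(e^{\epsilon_0}-1)\sqrt{L/n}$ and $3\sqrt8<9$. ∎

### A.2 Proof of Corollary 2

If $\sqrt n\ge8e^{\epsilon_0}L$, then (2) follows from Theorem 1, because $e^{\epsilon_0}-1\le\epsilon_0e^{\epsilon_0}$ and $\sqrt L\le L$. Otherwise the right side of (2) is at least $\epsilon_0$, and the protocol is $(\epsilon_0,0)$-DP by post-processing.

To deduce (1), note that $\delta_A\ge3\delta/2$, so there is nothing to prove when $\delta\ge2/3$. For $\delta<2/3$ we have $L\le8\log(1/\delta)$. The right side of (2) is then at most $72\,e^{5\epsilon_0/2}\log(1/\delta)/\sqrt n$. ∎

### A.3 Proof of Theorem 3

Repeat Section A.1 with $s=(1-\gamma)pk/2$ and with all corrupt clients counted as non-clones. Add $\pi$ and the corrupt clients' inputs and randomness to $V$. The target's initial cell is then determined by $V$. The adversary's view is determined by $(V,M)$, which is all that Step 3 requires of $E$. Only the bounds $\Pr[A<s],\Pr[B<s]\le e^{-s/4}$ in (4) need a new argument.

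Since $\pi$ is uniform, the users in the target's initial row form a uniform $k$-set containing the target, independent of the set of clones. The same is true of its final column.

Such a set can be sampled by drawing a uniform $k$-set $S$ of users and, if the target is absent, substituting it for a random member. The substitution cannot reduce the number of clones. Thus $A$ and $B$ each stochastically dominate the number $N$ of clones in $S$.

Let $b_u=\mathbb E[2^{-\mathbf 1\{u\text{ is a clone}\}}]$. This is at most $1-p/2$ for honest $u$ and equals $1$ for corrupt $u$, so the average $\bar b$ is at most $1-s/k$. Maclaurin's inequality [11] states that $\mathbb E\prod_{u\in S}b_u\le\bar b^{\,k}$ for nonnegative numbers $b_u$ and a uniform $k$-set $S$. Together with Markov's inequality, it gives

$$
\Pr[N<s]\le2^s\,\mathbb E[2^{-N}]=2^s\,\mathbb E\prod_{u\in S}b_u\le2^s(1-s/k)^k\le(2/e)^s\le e^{-s/4}.
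$$

This proves (4). The rest of Sections A.1 and A.2 now applies with $(1-\gamma)\sqrt n$ in place of $\sqrt n$. ∎
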